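# An Eckart–Young Theorem for Contrastive Learning with Nonlinear Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models and softmax output layers describe the dependence between two views by an inner product of $d$-dimensional embeddings. A basic question is what such a model keeps when $d$ is too small to fit the data. Available answers assume linear encoders, replace the logarithmic loss by a squared loss, or take the views to be nearly independent. We treat the logarithmic loss with two unrestricted encoders, for views generated from jointly Gaussian latent variables with canonical correlations $\rho_1\ge\rho_2\ge\cdots$. We prove that canonical correlation analysis (CCA) is exactly optimal whenever $d\rho_{d+1}^2$ is below an absolute constant. The leading correlations and the number of latent variables are arbitrary. In particular, if the mutual information is finite, CCA is exactly optimal for all large $d$. Without this condition, nonlinear encoders gain at most a factor $1+O(\rho_{d+1})$ as $\rho_{d+1}\to0$, uniformly in both dimensions. Some condition is needed, since CCA is not optimal when $\rho_{d+1}$ is close to one. As an application, we show that, given a spectral gap, optimal encoders recover the leading canonical variates up to an affine map, although the model is misspecified.

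## 1 Introduction

Many learning systems score a pair $(x,y)$ by $f(x)\cdot g(y)$, with $f,g$ taking values in $\mathbb R^d$, and are trained with a logarithmic loss. Examples include contrastive learning (van den Oord et al., 2018; Radford et al., 2021) and the output layer of a language model. The population problem is the sufficient dimensionality reduction of Globerson and Tishby (2003). A perfect fit requires the matrix of log-probabilities to have low rank, which is known as the softmax bottleneck (Yang et al., 2018). This criterion gives neither the best achievable loss nor the optimal features when a perfect fit is impossible.

For squared losses, both follow from the theorem of Eckart and Young (1936). This covers squared errors of logits (Ganea et al., 2019) and the spectral contrastive loss (HaoChen et al., 2021). It also covers the logarithmic loss to leading order when the whole joint law is close to a product (Huang et al., 2024). For linear encoders, contrastive objectives lead to low-rank matrix problems (Nakada et al., 2023; Baptista et al., 2025). Appendix A discusses these works further.

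The case of two unrestricted encoders under the logarithmic loss has, to our knowledge, remained open even for Gaussian data. There are two reasons to doubt that the linear answer survives. First, a nonlinear encoder can pack any number of coordinates into one real number, and no norm bound prevents it from using them. Second, the linear answer is wrong for the spectral loss. Its optimal features are Hermite polynomials (Lancaster, 1957), and it prefers the square of the first canonical variate to the $d$-th variate as soon as $\rho_1^2>\rho_d$.

In this paper, we show that the logarithmic loss selects exactly the linear features, provided the first discarded correlation is small. The proof uses a local property that no encoder can avoid. At each $x$, the gradient in $x$ of the fitted log-density ratio stays in one $d$-dimensional subspace as $y$ varies. We turn this rank constraint into a differential inequality for the optimal value and integrate it from zero correlation.

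As an application, we identify all optimal encoders and obtain the exact dependence of the optimal loss on the embedding dimension.

## 2 Preliminary

Let $(X,Y)$ have law $P$, and let $P_\otimes$ be the product of its marginals. A **rank-$d$ critic** is a function
$$L(x,y)=f(x)\cdot g(y)+a(x)+b(y),$$
where the encoders $f,g$ are $\mathbb R^d$-valued and square integrable, and the biases $a,b$ are integrable. No continuity, norm bound or weight sharing is imposed. Define
$$\mathcal V(L)=\mathbb E_P L-\log\mathbb E_{P_\otimes}e^{L},\qquad G_d=\sup_{L\text{ of rank }d}\mathcal V(L).$$
If the mutual information $I(X;Y)$ is finite and $Q_L\propto e^LP_\otimes$, then
$$\mathrm{KL}(P\|Q_L)=I(X;Y)-\mathcal V(L).\tag{1}$$
Thus $G_d$ is the amount of information that $d$ dimensions can capture.

Maximizing over $a$ gives $\mathbb E_PL-\mathbb E_X\log\mathbb E_Ye^{L}$. This is the InfoNCE objective with infinitely many negatives. For discrete $Y$, it is the entropy of $Y$ minus the softmax cross-entropy. The symmetric CLIP objective averages two such terms. Upper bounds on $G_d$ therefore apply to all of these objectives, with or without biases and normalization, and at every temperature.

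We have two goals: to compute $G_d$, and to describe the encoders that attain it.

## 3 Optimality of Canonical Variates

Theorem 1 computes $G_d$ under a condition on the discarded correlations. Theorem 2 bounds the advantage of nonlinear encoders without that condition. Proposition 1 shows that the advantage can be real.

### 3.1 Exact Value of the Optimal Objective

**Assumption 1 (Gaussian Latent Pair).** $X=(X_i)_{i\le n}$ and $Y=(Y_i)_{i\le n}$, with $d<n\le\infty$. The pairs $(X_i,Y_i)$ are independent and jointly Gaussian, with standard marginals and correlations $1>\rho_1\ge\rho_2\ge\cdots\ge0$.

**Discussion:** Every nondegenerate finite-dimensional Gaussian pair takes this form in canonical coordinates, after padding with independent coordinates. Since the encoders are arbitrary, $G_d$ is unchanged if we observe unknown invertible nonlinear transformations of $X$ and $Y$. The upper bounds also hold for non-invertible transformations with independent private noise, by the averaging argument in Lemma 2(i).

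Write $\iota(\rho)=-\frac12\log(1-\rho^2)$ and
$$\mathrm{CCA}_d=\sum_{i\le d}\iota(\rho_i).$$
The log-density ratio of the first $d$ pairs is $\sum_{i\le d}\frac{\rho_i}{1-\rho_i^2}x_iy_i$ plus biases. It is a rank-$d$ critic of value $\mathrm{CCA}_d$, so $G_d\ge \mathrm{CCA}_d$.

**Assumption 2 (Weak Discarded Correlations).** $d\rho_{d+1}^2<10^{-7}$.

**Discussion:** This does not make the views nearly independent. The first $d$ correlations may be arbitrarily close to one, and the discarded coordinates may carry any amount of information. We have not optimized the constant.

**Theorem 1 (Nonlinear Eckart–Young Theorem).** *Under Assumptions 1 and 2,*
$$G_d=\mathrm{CCA}_d.$$

**Proof sketch and discussion.** The full proof is in Appendices B.1–B.4. Both $G_d$ and $I(X;Y)-G_d$ increase with each correlation, so it suffices to treat equal correlations. We fix one encoder and optimize everything else. Revealing a noisy observation of the data lowers the correlation and translates this encoder. This gives a parabolic inequality for the optimal value, whose source term depends on the fitted model.

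The source term is controlled by two inequalities. One is tight when the fitted gradient is a projection of the Gaussian noise onto its $d$-dimensional subspace. The other is a logarithmic Sobolev inequality. We show that both can be nearly tight only if the subspace is nearly constant in $x$. The resulting slack absorbs every error term.

### 3.2 Robustness Analysis without Weak Correlations

**Theorem 2 (Approximate Optimality).** *Under Assumption 1, with $\rho=\rho_{d+1}$,*
$$0\le G_d-\mathrm{CCA}_d\le d\,\iota(\rho)\left(e^{7\rho/(1-\rho)}-1\right).$$
*In particular, $G_d\le e^{7\rho/(1-\rho)}\,\mathrm{CCA}_d$.*

**Discussion.** The proof is in Appendix B.5. For $\rho\le1/2$, the advantage of nonlinear encoders is $O(d\rho^3)$. For any fixed common correlation, capturing a constant fraction of the information in $n$ pairs requires $d=\Omega(n)$.

**Proposition 1 (Failure at Strong Correlations).** *Fix a finite $n\ge3$ and let all correlations equal $\rho$. As $\rho\to1$, we have $G_2/I(X;Y)\to1$, whereas $\mathrm{CCA}_2/I(X;Y)=2/n$.*

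The proof is in Appendix B.6. Hence Theorem 1 cannot hold without a restriction on $\rho_{d+1}$.

## 4 Application in Learning Representations of Limited Dimension

### 4.1 Identifying the Optimal Encoders

Linear identifiability results usually compare models with the same conditional law, or assume that the model contains the true one (Roeder et al., 2021; Zimmermann et al., 2021). The next result needs neither assumption.

**Theorem 3 (Identifiability under a Dimension Bottleneck).** *Suppose that Assumptions 1 and 2 hold, that $I(X;Y)<\infty$, and that $\rho_d>\rho_{d+1}$. If a rank-$d$ critic attains $G_d$, then almost surely*
$$f(X)=\mathbb Ef+A\,(X_1,\dots,X_d)^\top,\qquad g(Y)=\mathbb Eg+B\,(Y_1,\dots,Y_d)^\top$$
*for invertible matrices $A$ and $B$.*

The proof is in Appendix B.7. If the views are invertible nonlinear mixtures of $X$ and $Y$, optimal encoders must therefore undo the mixing on the leading factors and ignore all the others.

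### 4.2 Dependence of the Loss on the Dimension

**Corollary 1 (Dimension Scaling Law).** *Let Assumption 1 hold with $n=\infty$ and $\rho_1>0$.*

1. *If $I(X;Y)<\infty$, then for all sufficiently large $d$,*
$$\min_{L\text{ of rank }d}\mathrm{KL}(P\|Q_L)=\sum_{i>d}\iota(\rho_i).$$
2. *If only $\rho_i\to0$, then $G_d/\mathrm{CCA}_d\to1$.*

*Proof.* Finite information gives $\sum_i\rho_i^2<\infty$, so $d\rho_{d+1}^2\le2\sum_{i>d/2}\rho_i^2\to0$. Part 1 follows from Theorem 1 and (1). Part 2 follows from Theorem 2. ∎

For example, if $\rho_i\sim c\,i^{-\alpha}$ with $\alpha>1/2$, the optimal excess loss is asymptotic to $c^2d^{1-2\alpha}/(4\alpha-2)$. No encoder architecture can improve the exponent or the constant.

## 5 Conclusion

We determined the best rank-$d$ approximation of a Gaussian dependence structure under the logarithmic loss, over all nonlinear encoders, when the discarded correlations are weak. It is given by CCA, and under a spectral gap the optimal encoders are unique up to affine maps. For every Gaussian pair of finite mutual information, this gives the optimal loss in all but finitely many dimensions.

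# Appendix

## A Related Works

### A.1 Embeddings of limited dimension

The closest work is Baptista et al. (2025), who reduce Gaussian contrastive learning with linear encoders to low-rank matrix approximation. Theorem 1 optimizes over all encoders. Chechik et al. (2005) also arrive at canonical directions, but constrain an information rate rather than a dimension. Han et al. (2026) identify subspaces using nonlinear CCA, whose objective is a correlation. Gulati et al. (2026) study how estimates of mutual information saturate as the embedding dimension grows. Theorems 1 and 2 describe the population value before saturation.

### A.2 Techniques

Li et al. (2026) show that conditional log-density gradients that are affine in a $d$-dimensional latent variable force the cross-Hessian to have rank at most $d$. We use the same mechanism, with an embedding in place of the latent variable, and derive the form we need in Lemma 3.

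Averaging over Gaussian observations is a form of stochastic localization (Eldan, 2013). Heilman and Tarter (2021) use second variations under translations to reduce dimension in Gaussian noise stability. Measuring the logarithmic Sobolev deficit by how unpredictable the gradient is appears in Eldan et al. (2020).

## B Proof

Let $\gamma$ be the standard Gaussian measure. For $\rho\in(0,1)$, put
$$\varepsilon=1-\rho^2,\qquad\theta=\rho/\varepsilon=\iota'(\rho),\qquad\kappa=\rho/(1+\rho).$$
We use three standard facts (see Bakry et al., 2014).

- **Donsker–Varadhan inequality.** $\mathbb E_Qh\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^h$.
- **Hermite contraction.** If two standard Gaussian vectors are jointly Gaussian with canonical correlations at most $\lambda$, conditional expectation preserves Hermite degree and has norm at most $\lambda^j$ on degree $j$.
- **De Bruijn's identity.** Let $\xi$ have a smooth positive density $h$ relative to $\gamma$, with finite Fisher information. If $\xi_t$ is the Ornstein–Uhlenbeck process started at $\xi$, then
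$$\mathrm{KL}(h\gamma\|\gamma)=\int_0^\infty e^{-2t}\,\mathbb E\big|\mathbb E[\nabla\log h(\xi)\mid\xi_t]\big|^2dt.$$

### B.1 Reduction to finite labels and equal correlations

Call a measurable labeling $\ell:\mathbb R^n\to\{1,\dots,m\}$ **regular** if the probabilities
$$p_j(x,\tau)=\mathbb P_{\xi\sim\gamma}\big(\ell(x+\sqrt\tau\,\xi)=j\big)$$
are bounded away from zero, uniformly in $x$ and locally uniformly in $\tau>0$. Rescaling the argument of $\ell$ preserves regularity.

**Lemma 1 (Finite labels).** *The supremum $G_d$ is unchanged if we restrict to critics $f(x)\cdot g_{\ell(y)}+a(x)+b_{\ell(y)}$ that depend on finitely many coordinates, with $f,a$ bounded and $\ell$ regular.*

*Proof.* Take increasing finite partitions into cylinder sets that generate the Borel sets. Replace $f,a,g,b$ by their conditional expectations. The new critic is a conditional expectation of $L$ under $P_\otimes$, so $\mathbb E_{P_\otimes}e^L$ does not increase. The encoders converge in $L^2$ and the biases in $L^1$, so $\mathbb E_PL$ converges.

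Let $\ell(y)\in\{1,\dots,m\}$ be the cell containing $y$. For each $j$, reassign the label $j$ to all $y$ for which the fractional part of $y_1$ lies in $[(j-1)\eta,j\eta)$. By periodicity, the new labeling is regular. As $\eta\to0$, the value converges by bounded convergence. ∎

**Lemma 2 (Monotonicity).** *Let $n<\infty$, and let $P,P'$ have correlations $\rho_i\le\rho_i'$. Then:*

*(i) $G_d(P)\le G_d(P')$.*

*(ii) If all $\rho_i>0$, then $G_d(P')-G_d(P)\le\sum_i\big(\iota(\rho_i')-\iota(\rho_i)\big)$.*

*Proof.* (i) Let $(X',Y)\sim P'$. Set $X_i=\lambda_iX_i'+\sqrt{1-\lambda_i^2}\,\zeta_i$, where $\lambda_i\rho_i'=\rho_i$ and $\zeta\sim\gamma$ is independent. Then $(X,Y)\sim P$. Averaging a rank-$d$ critic $L$ over $\zeta$ gives a rank-$d$ critic $\bar L$ with $\mathbb E_{P'}\bar L=\mathbb E_PL$. Jensen's inequality gives $\mathbb E_{\gamma\otimes\gamma}e^{\bar L}\le\mathbb E_{\gamma\otimes\gamma}e^L$.

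(ii) Let $L$ be as in Lemma 1. Under both $P'$ and $Q_L$, generate $W_i=\sqrt{t_i}X_i+\zeta_i$. Under $P'$ conditioned on $W$, the pairs remain independent and Gaussian, with squared correlations
$$\frac{\rho_i'^2}{\rho_i'^2+(1+t_i)(1-\rho_i'^2)}.$$
Choose $t_i\ge0$ to make this equal to $\rho_i^2$. Relative to the product of the marginals of $P'(\cdot\mid W)$, the log-density of $Q_L(\cdot\mid W)$ is $L$ plus a quadratic in $x$ and a quadratic in $y$. This is again a rank-$d$ critic. The chain rule and (1) give
$$\mathrm{KL}(P'\|Q_L)\ge\mathbb E_{P'}\,\mathrm{KL}\big(P'(\cdot\mid W)\,\|\,Q_L(\cdot\mid W)\big)\ge\sum_i\iota(\rho_i)-G_d(P).$$
Take the infimum over $L$ and use (1) again. ∎

Let $G_d^{=}(\rho)$ be the supremum of $G_d$ over finite $n>d$ when all correlations equal $\rho$. Suppose that $\rho=\rho_{d+1}>0$. Restrict to finite $n$ by Lemma 1, raise the discarded correlations to $\rho$ by (i), and lower the leading ones to $\rho$ by (ii). This gives
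$$G_d-\mathrm{CCA}_d\le G_d^{=}(\rho)-d\,\iota(\rho).\tag{2}$$
If $\rho_{d+1}=0$, Theorems 1 and 2 follow directly from (1).

### B.2 A differential inequality for the optimal value

**Definition 1 (Rank-$d$ Coupling).** A law $Q$ on $\mathbb R^n\times\mathbb R^n$ with marginals $\gamma$ is a *rank-$d$ coupling* if it has the following two properties.

- Its density $q$ relative to $\gamma\otimes\gamma$ is bounded above and away from zero, and is smooth in $x$ with bounded derivatives.
- There is a measurable family of rank-$d$ orthogonal projections $\Pi_x$ such that $w(x,y)=\nabla_x\log q(x,y)$ lies in the range of $\Pi_x$ for all $y$.

For such a $Q$ and a fixed orthogonal projection $\Pi$, write
$$I(Q)=\mathrm{KL}(Q\|\gamma\otimes\gamma),\qquad J=\mathbb E_Q|w|^2,$$
$$r_\Pi=\mathbb E_Q[X\cdot\Pi Y],\qquad r_\perp=\mathbb E_Q[X\cdot(\mathrm{Id}-\Pi)Y],$$
$$R_\Pi=\kappa^2\operatorname{tr}\Pi+r_\perp+(1-\kappa)^2r_\Pi.$$
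Differentiating $\int q(x,y)\gamma(dy)=1$ and integrating by parts in $x$ give, respectively,
$$\mathbb E_Q[w\mid X]=0,\qquad\mathbb E_Q[w\cdot BY]=\mathbb E_Q[X\cdot BY]\quad\text{for every matrix }B.\tag{3}$$

Fix a regular labeling $\ell$ and vectors $g_1,\dots,g_m\in\mathbb R^d$. Let $\pi_{u,b}(j)\propto\exp(u\cdot g_j+b_j)$, and let $H$ denote Shannon entropy. Define
$$F(b,p)=\max_u\sum_jp_j\log\pi_{u,b}(j),\qquad A(b,z,s,\tau)=\mathbb E_{X\sim\gamma}F\big(b,p(z+\sqrt sX,\tau)\big),$$
$$\Psi(z,v,\rho)=\max_bA(b,z,\rho^2v,\varepsilon v)+H\big(p(z,v)\big).$$
Let all correlations equal $\rho$, and put $C=\ell(z+\sqrt vY)$. Then $\Psi$ is the entropy of $C$ minus the best softmax cross-entropy for predicting $C$ from $X$. Consequently $0\le\Psi\le n\,\iota(\rho)$, and $\Psi\ge\mathcal V(L)$ for every critic $L=f(X)\cdot g_C+a(X)+b_C$.

**Lemma 3 (Evolution of the value).** *The function $\Psi$ is smooth. Its derivatives are bounded uniformly in $z$ and locally uniformly in $(v,\rho)\in(0,\infty)\times(0,1)$. For each $(z,v,\rho)$, there is a rank-$d$ coupling $Q$ with $I(Q)=\Psi$ such that, for every orthogonal projection $\Pi$,*
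$$\partial_\rho\Psi=\frac J\rho,\qquad v\Big(\partial_v\Psi-\tfrac12\Delta_z\Psi\Big)\le R_\Pi-\frac{1-\rho}{\rho}J.\tag{4}$$

*Proof.* The proof has four steps. Write $s=\rho^2v$, $\tau=\varepsilon v$ and $\bar p=p(z,v)$.

**Step 1: Regularity.** By passing to their affine hull, we may assume that the $g_j$ affinely span a space $\mathbb R^{d'}$ with $d'\le d$. The maximizing $u$ is then the unique solution of $\sum_j\pi_{u,b}(j)g_j=\sum_jp_jg_j$, and it is smooth in $(b,p)$. Writing $\pi$ for the resulting distribution, differentiation gives
$$\nabla_bF=p-\pi,\qquad\nabla_b^2F[\beta,\beta]=-\min_{u'}\operatorname{Var}_{j\sim\pi}(\beta_j-u'\cdot g_j).\tag{5}$$
Adding an affine function of $g_j$ to $b_j$ leaves $A$ unchanged. Modulo such functions, the Hessian of $A$ in $b$ is negative definite. Moreover, $A\to-\infty$ as $b\to\infty$ in the quotient, uniformly in $z$, because the $p_j$ are bounded below. So the maximizing $b$ is unique in the quotient and stays in a compact set. All derivatives of $p$ are bounded uniformly in $x$ and locally uniformly in $\tau$. The implicit function theorem now gives the stated regularity.

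**Step 2: The coupling.** Fix the maximizing $b$. Let $u(x)$ and $\pi_x$ be the optimal parameter and distribution for $p(x,\tau)$. By (5), $\mathbb E\,\pi_{z+\sqrt sX}=\bar p$. Hence
$$q(X,Y)=\pi_{z+\sqrt sX}(C)/\bar p_C$$
defines a law $Q$ with marginals $\gamma$. Under $Q$, the vectors $X$ and $Y$ are independent given $C$.

The laws $P$ and $Q$ give the same distribution to $C$ and the same conditional mean to $g_C$ given $X$. Therefore $\Psi=\mathbb E_P\log q=\mathbb E_Q\log q=I(Q)$. Next, put
$$\omega(x,j)=\nabla_x\log\pi_x(j)=Du(x)^\top\Big(g_j-\sum_k\pi_x(k)g_k\Big).$$
Then $w=\sqrt s\,\omega(z+\sqrt sX,C)$ lies in the range of $Du(z+\sqrt sX)^\top$, which has dimension at most $d$. Extend this range to dimension $d$ by Gram–Schmidt. This shows that $Q$ is a rank-$d$ coupling. In the rest of the proof, expectations are under $Q$, and $\mathbb E|\omega|^2=J/s$.

**Step 3: First derivatives.** We have $\partial_\tau p=\frac12\Delta_xp$. The chain rule gives
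$$\Delta_x\big[F(b,p(x,\tau))\big]=2\,\partial_\tau\big[F(b,p(x,\tau))\big]+\sum_i\partial_iu^\top\operatorname{Cov}_{\pi_x}(g)\,\partial_iu.$$
The last sum equals $\sum_j\pi_x(j)|\omega(x,j)|^2$. Thus, at fixed $b$,
$$\partial_sA=\tfrac12\Delta_zA,\qquad\partial_\tau A=\tfrac12\Delta_zA-\tfrac12\mathbb E|\omega|^2.$$
Similarly, with $\sigma(C)=\nabla_z\log\bar p_C=\mathbb E[Y\mid C]/\sqrt v$,
$$\partial_vH(\bar p)=\tfrac12\Delta_zH(\bar p)+\tfrac12\mathbb E|\sigma|^2.$$
By the envelope theorem, $\partial_\rho\Psi=2\rho v(\partial_s-\partial_\tau)A=J/\rho$, and
$$2\,\partial_v\Psi=\Delta_zA+\Delta_zH(\bar p)+\mathbb E|\sigma|^2-\varepsilon\,\mathbb E|\omega|^2.\tag{6}$$

**Step 4: Second variation.** Let $\beta=(\beta^1,\dots,\beta^n)$ be any $\mathbb R^n$-valued function of the label. The maximum of $A$ at $z+te_i$ is at least $A(b+t\beta^i,z+te_i,s,\tau)$, with equality at $t=0$. Compare second derivatives in $t$, sum over $i$, and use (5). Each coordinate of $\omega$ is affine in $g_C$ given $X$. So, for any square-integrable $h(X)$,
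$$\Delta_z\Psi\ge\Delta_zA+\Delta_zH(\bar p)+2\,\mathbb E[(\sigma-\omega)\cdot\beta]-\mathbb E\big|\beta-(1-\rho)\omega-h\big|^2.$$
Subtract this from (6) and expand, using $\mathbb E[\omega\mid X]=0$:
$$2\,\partial_v\Psi-\Delta_z\Psi\le\mathbb E|\sigma-\beta|^2+\mathbb E|h|^2-2\,\mathbb E[\beta\cdot h]+2\rho\,\mathbb E[\omega\cdot\beta]-2\rho(1-\rho)\,\mathbb E|\omega|^2.$$
Choose $\beta=\mathbb E[(\mathrm{Id}-\kappa\Pi)Y\mid C]/\sqrt v$ and $h=\kappa\Pi X/\sqrt v$. Each of the first two terms is at most $\kappa^2\operatorname{tr}\Pi/v$. Conditional independence given $C$ and (3) yield
$$\mathbb E[\beta\cdot h]=\frac{\kappa(1-\kappa)r_\Pi}{v},\qquad\rho\,\mathbb E[\omega\cdot\beta]=\frac{r_\perp+(1-\kappa)r_\Pi}{v}.$$
Substituting these and $\mathbb E|\omega|^2=J/(\rho^2v)$ proves (4). ∎

### B.3 Rigidity of rank-$d$ couplings

For a projection $\Pi$, let $Q_\Pi$ be the Gaussian law with marginals $\gamma$ and cross-covariance $\rho\Pi$. Write $\mathbb E_0$ for its expectation. Put
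$$N=Y-\rho\Pi X,\qquad\Sigma=\mathrm{Id}-\rho^2\Pi.$$
Under $Q_\Pi$, the vector $N$ is independent of $X$ and has covariance $\Sigma$. Also,
$$\log\frac{dQ_\Pi}{d(\gamma\otimes\gamma)}=\iota(\rho)\operatorname{tr}\Pi+\theta X\cdot\Pi Y-\frac{\theta\rho}2\big(|\Pi X|^2+|\Pi Y|^2\big).\tag{7}$$
For a rank-$d$ coupling $Q$, define
$$K=\mathrm{KL}(Q\|Q_\Pi),\qquad e=\nabla_x\log\frac{dQ}{dQ_\Pi}=w-\theta\Pi N,\qquad D=\mathbb E_Q|e|^2.$$

Let $B=B(X)$ be symmetric with $\|B\|_{\rm op}\le1$, and let $0<\lambda\le1/4$. Apply the Donsker–Varadhan inequality to $\lambda N^\top BN$ conditionally on $X$. Since $-\frac12\log(1-2t)\le t+2t^2$ for $|t|\le1/4$, we obtain
$$\mathbb E_Q[N^\top BN]\le\mathbb E\operatorname{tr}(B\Sigma)+2\lambda\,\mathbb E\|B\|_F^2+K/\lambda.\tag{8}$$

**Lemma 4 (Rigidity).** *Let $\rho>0$ with $d\rho^2\le10^{-7}$. For every rank-$d$ coupling $Q$, there is a rank-$d$ projection $\Pi$ such that*
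$$4(1+\rho)\,\theta r_\perp+\frac{2+4\rho}{\varepsilon}K\le3D.\tag{9}$$

*Proof.* Let $\mu_0=\mathbb E\|\Pi_X-\mathbb E\Pi_X\|_F^2$. Averaging over an independent $x_0\sim\gamma$ shows that some $\Pi=\Pi_{x_0}$ satisfies
$$\mu:=\mathbb E\|M\|_F^2\le2\mu_0,\qquad\text{where }M=\Pi_X-\Pi.$$
Fix this $\Pi$. We have $\|M\|_{\rm op}\le1$, $\|M\|_F^2\le2d$ and $\operatorname{tr}(M\Sigma)=\frac{\rho^2}2\|M\|_F^2$. Applying (8) with $(B,\lambda)=(M,\rho)$ and with $(M^2,1/4)$ gives
$$\mathbb E_Q[N^\top MN]\le3\rho\mu+K/\rho,\qquad\mathbb E_Q|MN|^2\le\tfrac32\mu+4K.\tag{10}$$

**Step 1: Use the rank constraint.** Since $w=\Pi_Xw$, equation (3) gives
$$r_\perp=\mathbb E_Q[w\cdot(\mathrm{Id}-\Pi)N]=\mathbb E_Q[w\cdot MN].$$
Let $D_1=\mathbb E_Q|w-\theta\Pi_XN|^2=\mathbb E_Q|e-\theta MN|^2$. Expanding $D-D_1$ and using (10),
$$2\theta r_\perp=D-D_1+\theta^2\,\mathbb E_Q[N^\top MN]\le D-D_1+3\rho\theta^2\mu+\theta^2K/\rho.\tag{11}$$

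**Step 2: Bound the relative entropy.** Let $\xi=\Sigma^{-1/2}(X-\rho\Pi Y)$. Under $Q_\Pi$, it is standard Gaussian and independent of $Y$. Under $Q$ given $Y$, its log-density relative to $\gamma$ has gradient $\Sigma^{1/2}e$. Run an Ornstein–Uhlenbeck process $\xi_t$ from $\xi$ with independent noise. De Bruijn's identity and $\Sigma\preceq\mathrm{Id}$ give
$$K\le\int_0^\infty e^{-2t}\Big(D-\mathbb E_Q\big|e-\mathbb E_Q[e\mid\xi_t,Y]\big|^2\Big)dt.$$
The subtracted term is nondecreasing in $t$, by the Markov property. Let $\tilde\xi$ be $\xi_t$ at the time when $e^{-2t}=1/2$, and put $D_2=\mathbb E_Q|e-\mathbb E_Q[e\mid\tilde\xi,Y]|^2$. Then
$$2K\le D-D_2/2.\tag{12}$$
Set $\delta=D_1+D_2$. We will show that $\delta$ controls both $D$ and $\theta^2\mu$.

**Step 3: A varying subspace is unpredictable.** In this step, $\|\cdot\|$ is the $L^2$ norm under $Q_\Pi$. We claim that every function $\phi(\tilde\xi,Y)$ satisfies
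$$\|MN-\phi\|\ge0.45\sqrt\mu.\tag{13}$$
Write $\bar M=\mathbb EM$ and $\tilde M=M-\bar M$. Then $\mathbb E\|\tilde M\|_F^2=\mu_0$ and $\|\bar M\|_F^2=\mu-\mu_0\le\mu_0$.

Let $h$ be a vector polynomial with Hermite components $h_j$. Integration by parts in $N$, together with $\mathbb E\tilde M=0$, gives
$$\mathbb E_0[\tilde MN\cdot h(Y)]=\mathbb E\big\langle\tilde M\Sigma,\ \mathbb E_0[\nabla h(Y)\mid X]-\mathbb E_0\nabla h\big\rangle_F.$$
By Hermite contraction, the second factor has squared norm at most
$$\sum_{j\ge2}j\rho^{2(j-1)}\|h_j\|^2\le2\rho^2\|h\|^2.$$
Hence $\|\mathbb E_0[\tilde MN\mid Y]\|^2\le2\rho^2\mu_0$, while $\|\tilde MN\|^2\ge\varepsilon\mu_0$. In addition, $\|\bar MN-\bar MY\|\le\rho\sqrt{\mu_0}$. Therefore
$$\big\|MN-\mathbb E_0[MN\mid Y]\big\|\ge\big(\sqrt{1-3\rho^2}-\rho\big)\sqrt{\mu_0}\ge0.9\sqrt{\mu/2}.$$
Given $Y$, conditioning on $\tilde\xi$ removes at most half of the variance of any function of $\xi$, again by Hermite contraction. This proves (13).

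**Step 4: Transfer the bound to $Q$.** Let $T$ be the nearest-point projection onto the centered ball of radius $5\sqrt d$. Then $|y-Ty|\le|y|^2/(20\sqrt d)$. Also, $\mathbb E_0|MN|^4\le3\,\mathbb E\|M\|_F^4\le6d\mu$. It follows that $\|MN-T(MN)\|\le0.13\sqrt\mu$.

Take $\phi=\mathbb E_Q[e\mid\tilde\xi,Y]/\theta$ and $S=|T(MN)-T\phi|^2\in[0,100d]$. Applying (13) to $T\phi$ gives $\mathbb E_0S\ge(0.32)^2\mu\ge\mu/10$.

Adjoining the independent noise does not change $K$. Apply the Donsker–Varadhan inequality to $-S/(100d)$, using $e^{-t}\le1-t/2$ on $[0,1]$:
$$\mathbb E_QS\ge\tfrac12\mathbb E_0S-100dK\ge\mu/20-100dK.$$
Since $T$ is a contraction, $\theta^2\mathbb E_QS\le\mathbb E_Q|\theta MN-\theta\phi|^2\le2\delta$. Thus
$$\theta^2\mu\le40\delta+2000\,d\theta^2K.\tag{14}$$

**Step 5: Absorb the errors.** By (10) and (14),
$$D\le2D_1+2\theta^2\,\mathbb E_Q|MN|^2\le2D_1+3\theta^2\mu+8\theta^2K\le122\delta+6008\,d\theta^2K.$$
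We have $K\le D/2$ by (12), and $d\theta^2\le2\cdot10^{-7}$. Hence $D\le123\delta$, and (14) gives $\theta^2\mu\le41\delta$. Equation (11) becomes $2\theta r_\perp\le D-D_1+190\rho\delta$. Since $\rho\le3.2\cdot10^{-4}$,
$$4(1+\rho)\theta r_\perp\le2D-2D_1+630\rho\delta,$$
$$\frac{2+4\rho}{\varepsilon}K\le(1+3\rho)\,2K\le D-D_2/2+370\rho\delta.$$
The sum is at most $3D-\delta/2+1000\rho\delta\le3D$. ∎

### B.4 Proof of Theorem 1

By (2), it suffices to show that $G_d^{=}(\rho_*)\le d\,\iota(\rho_*)$ for $\rho_*=\rho_{d+1}>0$. Let $L$ be a critic as in Lemma 1, with all correlations equal to $\rho_*$.

**Step 1: Interpolate.** Fix $k>0$ and put $v(\rho)=(1-\rho)^{-k}$. Define $\Psi$ using the vectors $g_j$ of $L$ and the labeling $y\mapsto\ell(y/\sqrt{v(\rho_*)})$. For $0<\rho\le\rho_*$, let
$$\varphi(\rho)=\mathbb E\,\Psi(Z_\rho,v(\rho),\rho),\qquad Z_\rho\sim\mathcal N\big(0,(v(\rho_*)-v(\rho))\,\mathrm{Id}\big).$$
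The function $\varphi$ is continuous, with $\varphi(\rho_*)\ge\mathcal V(L)$. Also $\varphi(0+)=0$, because $0\le\Psi\le n\,\iota(\rho)$.

The bounds in Lemma 3 justify differentiating under the expectation. This gives $\varphi'(\rho)=\mathbb E\,\Gamma(Z_\rho,\rho)$, where $\Gamma=\partial_\rho\Psi+v'(\partial_v\Psi-\frac12\Delta_z\Psi)$. Since $v'/v=k/(1-\rho)$, equation (4) gives, at every point and for every $\Pi$,
$$\Gamma\le\frac{kR_\Pi}{1-\rho}-\frac{(k-1)J}{\rho}.\tag{15}$$

**Step 2: Bound the source term.** Take $k=4$. At a given $(z,\rho)$, let $\Pi$ be the projection from Lemma 4, and put $\chi=r_\Pi-d\rho$. The definition of $R_\Pi$, equation (7), and the expansion of $D$ using (3) give, respectively,
$$R_\Pi=\frac{d\rho}{1+\rho}+r_\perp+\frac{\chi}{(1+\rho)^2},\qquad\Psi=d\,\iota(\rho)+K+\theta\chi,\qquad J=d\theta\rho+D+\frac{2\theta\chi}{\varepsilon}.$$
Insert the first and third identities into (15):
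$$\Gamma\le d\theta+\frac{4r_\perp}{1-\rho}-\frac{3D}\rho-\frac{2+4\rho}{\varepsilon^2}\chi.$$
Eliminate $\chi$ with the second identity:
$$\Gamma\le d\theta+\frac1\rho\Big[4(1+\rho)\theta r_\perp+\frac{2+4\rho}\varepsilon K-3D\Big]-\frac{2+4\rho}{\rho\varepsilon}\big(\Psi-d\,\iota(\rho)\big).$$
The bracket is nonpositive by (9). After it is dropped, the bound no longer involves $\Pi$.

**Step 3: Integrate.** Since $\iota'=\theta$, the excess $E(\rho)=\varphi(\rho)-d\,\iota(\rho)$ satisfies
$$E'\le-\frac{2+4\rho}{\rho\varepsilon}E,\qquad E(0+)=0.$$
Thus $E$ decreases wherever it is positive, so it never becomes positive. Hence $\mathcal V(L)\le\varphi(\rho_*)\le d\,\iota(\rho_*)$. ∎

### B.5 Proof of Theorem 2

Step 1 of Appendix B.4 holds for every $\rho_*\in(0,1)$. Take $k=2$ and $\Pi=0$. Then $Q_\Pi=\gamma\otimes\gamma$, $N=Y$ and $K=\Psi$. By (3), $R_0=\mathbb E_Q[w\cdot\Pi_XY]$. Completing the square in (15) and applying (8) with $B=\Pi_X$ gives
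$$\Gamma\le\frac{\rho}{(1-\rho)^2}\,\mathbb E_Q|\Pi_XY|^2\le\frac{\rho}{(1-\rho)^2}\Big((1+2\lambda)d+\frac\Psi\lambda\Big).$$
Let $U=\int_0^{\rho_*}\rho(1-\rho)^{-2}d\rho=\sum_{j\ge2}(1-1/j)\rho_*^j$. Grönwall's inequality yields
$$\varphi(\rho_*)\le d\lambda(1+2\lambda)(e^{U/\lambda}-1)\le d(1+2\lambda)\,Ue^{U/\lambda}.$$
Put $t=\rho_*/(1-\rho_*)$ and choose $\lambda=\rho_*/4$. Then
$$U\le\tfrac{\rho_*^2}2(1+2t)\le\iota(\rho_*)e^{2t},\qquad U/\lambda\le4t,\qquad 1+2\lambda\le e^t.$$
Hence $G_d^{=}(\rho_*)\le d\,\iota(\rho_*)e^{7t}$, and (2) gives the first claim. The second follows from $d\,\iota(\rho_{d+1})\le\mathrm{CCA}_d$. ∎

### B.6 Proof of Proposition 1

Split each axis into $k\ge2$ intervals of equal Gaussian mass. Number the $m=k^n$ resulting cells, and let $\ell(y)$ be the number of the cell containing $y$. Put $t=\sqrt{6\varepsilon n\log k}$. Call $x$ *good* if every $\rho x_i$ is at distance at least $t$ from all cut points.

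For $\rho\ge0.8$, the vector $X$ is good with probability at least $1-nkt$. For good $x$, the Gaussian tail bound gives
$$\mathbb P\big(\ell(Y)\ne\ell(\rho x)\mid X=x\big)\le ne^{-t^2/(2\varepsilon)}\le m^{-2}.$$
Let $\pi_x(j)\propto\exp(-(j-\ell(\rho x))^2)$ for good $x$, and let $\pi_x$ be uniform otherwise. Then $L(x,y)=\log\big(m\,\pi_x(\ell(y))\big)$ is a rank-2 critic with $g=(\ell,\ell^2)$, and $\mathbb E_{P_\otimes}e^L=1$.

For good $x$, the conditional mean of $(\ell(Y)-\ell(\rho x))^2$ is at most $1$. The normalizing constant is at most $\sum_{j\in\mathbb Z}e^{-j^2}<e$. Therefore
$$G_2\ge(1-nkt)(n\log k-2).$$
Take $k=\lfloor\varepsilon^{-1/2}/\log(1/\varepsilon)\rfloor$. As $\rho\to1$, we have $nkt\to0$ and $n\log k\sim n\,\iota(\rho)=I(X;Y)$. ∎

### B.7 Proof of Theorem 3

Choose $\lambda<1$ such that $\rho_{d+1}/\lambda\le\rho_d$ and $d(\rho_{d+1}/\lambda)^2<10^{-7}$. Let $P'$ have correlations $\rho_i$ for $i\le d$ and $\rho_i/\lambda$ for $i>d$. Theorem 1 gives $G_d(P')=G_d(P)$.

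Let $L$ be optimal for $P$. Apply the averaging in Lemma 2(i), which is also valid for $n=\infty$, with $\lambda_i=1$ for $i\le d$ and $\lambda_i=\lambda$ otherwise. Jensen's inequality must then be an equality. Thus $L(X,Y)=\bar L(X',Y)$ almost surely when $Y$ is independent of $(X,X')$.

Fix $X_{\le d}$ and $Y$. Every bounded function of $L$ is then both a function of $X_{>d}$ and a function of $X'_{>d}$. By Hermite contraction with $\lambda<1$, it is constant. So $L$ does not depend on $X_{>d}$. By symmetry, it does not depend on $Y_{>d}$. These statements hold $P_\otimes$-almost surely. They also hold $P$-almost surely, because finite information implies $P\ll P_\otimes$.

Now $L$ is a critic for the first $d$ pairs, and its value equals their mutual information. By (1), it is their log-density ratio up to a constant. Centering in each argument gives
$$(f-\mathbb Ef)\cdot(g-\mathbb Eg)=X_{\le d}^\top\,\Theta\,Y_{\le d}\quad P_\otimes\text{-a.s.},\qquad\Theta=\operatorname{diag}\Big(\frac{\rho_i}{1-\rho_i^2}\Big)_{i\le d}.$$
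Multiply by $Y_{\le d}$ and integrate over $Y$. With $B=\mathbb E[g\,Y_{\le d}^\top]$, this gives $B^\top(f-\mathbb Ef)=\Theta X_{\le d}$. The right side has nonsingular covariance, so $B$ is invertible and $f-\mathbb Ef=B^{-\top}\Theta X_{\le d}$. Substituting back gives $g-\mathbb Eg=BY_{\le d}$. ∎

## C Limitations

We prove exact optimality when $\rho_{d+1}$ is below a small multiple of $d^{-1/2}$. We do not know whether a threshold independent of $d$ suffices. In that range we prove only the factor $1+O(\rho_{d+1})$ of Theorem 2.

The results concern global optima of the population objective with infinitely many negatives, for Gaussian latent variables. Exact attainment uses the biases $a$ and $b$. Two extra embedding coordinates can absorb them. So, under Assumptions 1 and 2 with $d\ge2$, the optimum without biases lies between $\mathrm{CCA}_{d-2}$ and $\mathrm{CCA}_d$.
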